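# MonoLearn: Learning That Is Monotone in Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm can become more accurate when its training labels are corrupted, as Oza [14] observed for AdaBoost. We show that this behavior can be removed from every classifier learning algorithm, and we determine the cost. Our algorithm, MonoLearn, calls a given algorithm as a black box and does not know the noise rate. For every distribution and every sample size, its expected test error is a nondecreasing function of the rate of uniform label noise. Suppose that each label escapes the noise with probability $\rho$, and that the given algorithm attains error $\epsilon$ at this or any higher noise level, using all but a small fraction of the $N$ examples. Then MonoLearn has error $\epsilon+O(\sqrt{\epsilon\Lambda}+\Lambda)$, where $\Lambda=\ln N/(\rho^2N)$. It also preserves fast rates under margin conditions. We prove that both added terms are optimal, including their logarithms. Finally, we prove that monotonicity in noise conflicts with monotonicity in sample size. Requiring both can raise an exponentially small error to $\Omega(1/\sqrt N)$, even with unlimited computation.

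## 1 Introduction

AdaBoost [7] is an accurate ensemble method that can deteriorate badly when some training labels are wrong [6, 11]. Oza [14] designed AveBoost2 to limit this damage, and compared the two algorithms with and without 10% label noise. One result went in the unexpected direction: with decision trees on the Balance dataset, AdaBoost did up to 10% better after the noise was added. Oza singled this out for further study, and also left open how performance varies with the amount of noise. Benefits from label noise have been reported for other ensembles [3] and proved for nearest neighbor rules under certain input-dependent noise [4].

The usual guarantees for noisy data are upper bounds that grow with the noise rate [1, 12]. They do not compare the actual errors at two noise rates on the same problem, so they do not tell us whether obtaining cleaner labels is safe. We ask whether a learning algorithm can guarantee that cleaner labels never hurt, and how much accuracy it must give up to do so.

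The closest earlier work concerns the amount of data rather than its quality. Devroye, Györfi, and Lugosi [5] asked whether a universally consistent algorithm can have an expected error that never increases with the sample size $N$. Pestov [15] constructed one. Bousquet et al. [2] then showed that any algorithm can be given this property, at the cost of a constant factor in sample size and an additive $O(\sqrt{\log N/N})$ in error. Mhammedi [13] obtained faster rates for weaker forms of monotonicity. A separate line of work studies adversarially inserted examples with correct labels [10]. None of these results compares noise rates, and we know of no earlier general method for making an algorithm monotone in label noise.

A natural attempt is to train at several artificial noise levels and choose a model by validation. This gives monotonicity only up to the validation error. Cleaner data brings new candidate models, and a slightly worse candidate will sometimes be chosen. Cleaner data also changes the validation labels. Our algorithm achieves exact monotonicity by computing a target accuracy that behaves well under both changes, and then giving up whatever accuracy it has in excess of that target.

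Section 2 defines the problem, and Section 3 describes MonoLearn. Section 4 proves that it is monotone and bounds its error. Section 5 shows that the bound is optimal and that it becomes unattainable if monotonicity in sample size is also required. Section 6 concludes.

## 2 Label Noise and Monotonicity

Let $\mathcal X$ be the input space and $\mathcal Y=\{0,\ldots,K-1\}$ the set of labels, where $K\ge2$. Put $\kappa=1-1/K$. Let $D$ be any distribution on $\mathcal X\times\mathcal Y$; the label need not be a function of the input. All maps are assumed measurable.

For $\rho\in[0,1]$, the distribution $D_\rho$ draws an example from $D$, keeps its label with probability $\rho$, and otherwise redraws the label uniformly from $\mathcal Y$. We call $\rho$ the *retention*. This is the noise used in [14], applied independently to each example at rate $(1-\rho)\kappa$.¹ Applying retention $t$ to $D_\rho$ gives $D_{t\rho}$, so an algorithm can make its data noisier without knowing $\rho$.

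A learning algorithm $A$ is a possibly randomized map from samples to models $h:\mathcal X\to\mathcal Y$. We measure test error on the original distribution:

$$\mathrm{err}(h)=P_D(h(x)\ne y),\qquad \mathrm{Err}_A(N,\rho)=E_{S\sim D_\rho^N}\,\mathrm{err}(A(S)).$$

**Definition 1.** *An algorithm $A$ is* noise-monotone *if $\mathrm{Err}_A(N,\rho)$ is nonincreasing in $\rho$ for every $D$ and $N$. It is* sample-monotone *[2] if $\mathrm{Err}_A(N,1)$ is nonincreasing in $N$ for every $D$.*

The *advantage* of $h$ is $u(h)=\kappa-\mathrm{err}(h)$. On $D_\rho$, the model $h$ is correct with probability $1/K+\rho u(h)$. The *blank* model, a uniformly random constant, has expected advantage zero.

We use two elementary tools. The first is scaling by cyclic shifts of the labels, as in [2]. For $\sigma\in[-1/(K-1),1]$, let $\sigma\odot h$ be the model $h+k \bmod K$, where $k=0$ with probability $1/K+\sigma\kappa$ and each other $k$ has probability $(1-\sigma)/K$. The advantages of the $K$ shifts sum to zero, so $\sigma\odot h$ has expected advantage $\sigma u(h)$.

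The second is a form of the Margulis–Russo formula. Let $S\sim D_\rho^m$, and let $S'$ be $S$ with one uniformly chosen label redrawn. For bounded $f$, the expectation $Ef(S)$ is a polynomial in $\rho$. Since $\rho\,dD_\rho/d\rho=D_\rho-D_0$, the product rule gives

$$\rho\frac{d}{d\rho}Ef(S)=m\,E[f(S)-f(S')].\tag{1}$$

¹ Uniformity matters. Take a single input whose label is positive with probability 0.52. With 10% noise on both classes, 51.6% of the labels are positive. Repairing only the negative examples lowers this to 46.8%, which raises the limiting error of every consistent algorithm from 0.48 to 0.52.

## 3 MonoLearn algorithm

Fix $\alpha\in(0,1)$, the fraction of the data to be held out. Given $N$ examples, set

$$m=\lfloor(1-\alpha)N\rfloor,\qquad n=\lfloor\alpha N/5\rfloor,\qquad \lambda=\sqrt{40\ln n/n},\qquad q=n^{-2}.$$

If $N$ is below a threshold depending only on $K$ and $\alpha$, MonoLearn returns the blank. Otherwise it proceeds as in Figure 1.

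> **MonoLearn**$(S,A,\alpha)$
>
> 1. Take from $S$ a training set $S^0$ of size $m$, blocks $V_1,\ldots,V_4$ of size $n$, and a spare example $(x,y)$, all disjoint.
> 2. Obtain $S^{j+1}$ from $S^j$ by redrawing one uniformly chosen label. Let $h_j=A(S^j)$, computed with fresh randomness and only when needed.
> 3. With probability $1/n$, take the *probe branch*. Draw $J\ge0$ with $P(J=j)=(q/2)(1-q/2)^j$. **Output** $(\mathbf 1[h_J(x)=y]-1/K)\odot h_J$.
> 4. Otherwise take the *main branch*. Draw $J\ge0$ with $P(J=j)=q(1-q)^j$. Draw $t\in[1/6,1]$ with density proportional to $t^{-1-\lambda^2}$, and apply retention $t$ to the four blocks. **Output** Select$(h_0,\ldots,h_J;V_1,\ldots,V_4)$.

**Fig. 1.** MonoLearn algorithm: $S$ is the sample and $A$ is the given learning algorithm.

The *candidates* of Select are $0,\ldots,J$ and the blank, which has index $\infty$. Let $\hat v^i_a$ be the accuracy of $h_a$ on $V_i$ minus $1/K$, with $\hat v^i_\infty=0$. For finite $a,b$, let $\hat d_{ab}$ be the fraction of inputs in $V_1$ on which $h_a$ and $h_b$ disagree. Define the *widths*

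$$w_{ab}=\lambda\sqrt{\hat d_{ab}}+2\lambda^2,\qquad w_{a\infty}=w_{\infty a}=2K\lambda,\qquad w_{\infty\infty}=0.$$

The widths do not depend on the labels in the blocks. For $\gamma>0$ and a vector $v$ with $v_\infty=0$, define

$$\mathrm{pen}_a(v,\gamma)=\max_{b\ge a}\big(\gamma w_{ab}-|v_a-v_b|\big),\qquad \Psi(v,\gamma)=\max_a\big(v_a-\mathrm{pen}_a(v,\gamma)\big).$$

Intuitively, a candidate is penalized when it is hard to distinguish from a model trained on noisier data. The penalty is small when all of its close rivals make nearly the same predictions. Figure 2 shows how Select uses $\Psi$.

> **Select**$(h_0,\ldots,h_J;V_1,\ldots,V_4)$
>
> 1. *Choose.* Start with incumbent $b=\infty$. For $a=J,J-1,\ldots,0$, make $a$ the incumbent if $\hat v^1_a-\hat v^1_b>2w_{ab}$. Call the last incumbent $\star$.
> 2. *Set the target.* Let $\Phi=\Psi(\hat v^2,9)$ and $\zeta=\max(0,\hat v^2_\star-\Phi)$. If $\star=\infty$, **output** the blank and stop.
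> 3. *Bet.* Let $G_0=0$. For the examples $(x_i,y_i)$ of $V_3$ in order, set
> $$s_i=\tfrac1\kappa\min(1/n,\ \zeta-G_{i-1}),\qquad G_i=G_{i-1}+s_i\big(\mathbf 1[h_\star(x_i)=y_i]-1/K\big).$$
> Let $W=\sum_{i=1}^n s_i$.
> 4. *Check.* Let $p_0=P(\mathrm{Bin}(n,1/K)\ge n/K+n\lambda)$. Set $\Gamma=1$ if $\hat v^4_\star\ge\lambda$, and $\Gamma=-p_0/(1-p_0)$ otherwise.
> 5. **Output** $\big(\Gamma(1-W)\big)\odot h_\star$.

**Fig. 2.** Select procedure: larger indices correspond to noisier training sets.

In step 3, $G_i$ never exceeds $\zeta$. Hence the stakes $s_i$ are nonnegative, $0\le W\le1/\kappa$, and $|G_n|\le1$. Hoeffding's inequality gives $p_0\le1/K$ for large $n$. Thus $\Gamma$, $1-W$, and their product all lie in $[-1/(K-1),1]$, and the output is well defined.

Step 3 finds out how much of the chosen model must be given up to remove the surplus $\zeta$. The random retention $t$ reduces a derivative in $\rho$ to a comparison between $\rho$ and $\rho/6$. The probe branch improves fast enough with $\rho$ to pay for rare failures of Select, and step 4 keeps this true when every advantage is close to zero.

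Several ingredients have precedents. Cautious replacement of an incumbent is used in [2, 13, 16], and deliberate weakening of the output in [2]. The pairwise penalty is in the spirit of Goldenshluger and Lepski [8]. The betting step is a variant of inverse binomial sampling [9].

## 4 Theory

We first state our main theorem, then prove three lemmas about Select, and finally combine them. Let $h^*$ be a Bayes optimal model for $D$, with error $\epsilon^*$.

**Definition 2.** *For $\theta\in(0,1]$ and $\beta\ge0$, the distribution $D$ has* margin $(\theta,\beta)$ *if every model $h$ satisfies*
$$\theta\,P(h(x)\ne h^*(x))\le \mathrm{err}(h)-\epsilon^*+\beta.$$

Every distribution has margin $(1,2\epsilon^*)$, by the triangle inequality. If the two largest conditional class probabilities differ by at least $\theta$ outside a set of probability $p$, then $D$ has margin $(\theta,\theta p)$. The definition therefore covers the Massart and Tsybakov conditions.

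**Theorem 1.** *For every learning algorithm $A$, the algorithm $M=\mathrm{MonoLearn}(\cdot,A,\alpha)$ is noise-monotone and makes $O(N^2)$ calls to $A$ in expectation. Suppose that $D$ has margin $(\theta,\beta)$, $N\ge2$, and $\rho>0$. Put*
$$\epsilon=\min_{0\le\rho'\le\rho}\mathrm{Err}_A(m,\rho'),\qquad \Lambda=\frac{\ln N}{\theta\rho^2N}.$$
*Then, for a constant $C$ depending only on $K$ and $\alpha$,*
$$\mathrm{Err}_M(N,\rho)\le\epsilon+C\Big(\sqrt{(\epsilon-\epsilon^*+\beta)\Lambda}+\Lambda\Big).$$

MonoLearn is not told $\rho$, $\theta$, or $\beta$. Using the margin $(1,2\epsilon^*)$ gives, for every distribution,

$$\mathrm{Err}_M(N,\rho)\le\epsilon+O\left(\sqrt{\frac{\epsilon\ln N}{\rho^2N}}+\frac{\ln N}{\rho^2N}\right).\tag{2}$$

Intuitively, any gain that AdaBoost could obtain from added noise is available to MonoLearn on the original data, up to the terms in (2).

The theorem also gives $\mathrm{Err}_M-\epsilon^*\le2(\epsilon-\epsilon^*)+\beta+O(\Lambda)$, so fast rates survive at every noise level. For example, if binary labels come from a class of VC dimension $d\ge1$, empirical risk minimization has error $O(d\ln N/(\rho^2N))$ [12]. MonoLearn attains the same rate while remaining noise-monotone on all distributions, including those that the class does not fit.

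Throughout the proof, $n$ is large and implied constants depend only on $K$ and $\alpha$.

**Lemma 1.** *Fix the widths and a vector $v$ with $v_\infty=0$ and all $v_a\le1$. Let $r\in(0,1]$.*

*(a) We have $0\le\Psi(v,\gamma)\le1$ and $\Psi(rv,\gamma)=r\Psi(v,\gamma/r)$. Neither raising $\gamma$ nor deleting candidate $0$ increases $\Psi$.*

*(b) $\Psi(v,10/r)\ge(1+4\lambda^2)\Psi(v,12/r)$.*

*(c) There is a candidate $c$ such that $v_a-\mathrm{pen}_a(v,8)+w_{ac}\le\Psi(v,2)$ for all $a$.*

*Proof.* Directly from the definition,

$$\mathrm{pen}_a(v,\gamma)\ge\gamma w_{aa}\ge0,\qquad \mathrm{pen}_a(v,k\gamma)\ge k\,\mathrm{pen}_a(v,\gamma)\quad(k\ge1).\tag{3}$$

The blank has penalty zero, and candidate $0$ appears in no other candidate's penalty. Part (a) follows.

For (b), let $a$ attain $\Psi(v,12/r)$. If $a=\infty$, the right side is zero. Otherwise, by (3), lowering $\gamma$ from $12/r$ to $10/r$ removes at least one sixth of a penalty that is at least $24\lambda^2$. The gain is at least $4\lambda^2\ge4\lambda^2\Psi(v,12/r)$.

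For (c), write $P_a=\mathrm{pen}_a(v,4)$ and let $c$ maximize $v_c-P_c$. Fix $a$ and put $\Delta=(v_c-P_c)-(v_a-P_a)\ge0$. The pair $a,c$ appears in the penalty of whichever has the smaller index. Therefore

$$4w_{ac}\le\max(P_a,P_c)+|v_a-v_c|\le2\max(P_a,P_c)+\Delta.$$

By (3),

$$\Psi(v,2)-\big(v_a-\mathrm{pen}_a(v,8)\big)\ge(v_c-P_c/2)-(v_a-2P_a)=\Delta+P_c/2+P_a\ge w_{ac}.\qquad\square$$

Now fix a list $H=(h_0,\ldots,h_J)$ and draw the four blocks from $D_r$, where $r>0$. Let $g(H,r)$ be the expected advantage of the output of Select. Write $u_a=u(h_a)$, $u_\infty=0$, $v=ru$, and $\delta=(J+2)^2n^{-12}$. The next lemma says that Select meets its target, and that the expected target lies between two population versions of itself.

**Lemma 2.** *We have $r\,g(H,r)=E\Phi+O(\delta)$ and*
$$E\Psi(v,10)-O(\delta)\le E\Phi\le E\Psi(v,2)+O(\delta).$$

*Proof.* Let $d_{ab}=P(h_a(x)\ne h_b(x))$ and $\xi^i_a=\hat v^i_a-v_a$. Call the blocks *typical* if, for all $i,a,b$,

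$$|\xi^i_a|\le\lambda,\qquad \Big|\sqrt{\hat d_{ab}}-\sqrt{d_{ab}}\Big|\le\lambda\ \ (a,b\text{ finite}),\qquad |\xi^i_a-\xi^i_b|\le w_{ab}.$$

Each inequality of the first two kinds fails with probability at most $2e^{-n\lambda^2}$. This follows from Hoeffding's inequality and from Chernoff's bound with $\mathrm{KL}(p\|p')\ge(\sqrt p-\sqrt{p'})^2$.

For finite $a,b$, the difference $\xi^i_a-\xi^i_b$ averages independent centered terms that are bounded by 2 and have variance at most $d_{ab}$. By Bernstein's inequality, its absolute value exceeds $\lambda\sqrt{d_{ab}}+\lambda^2$ with probability at most $2e^{-0.3n\lambda^2}=2n^{-12}$. This threshold is at most $w_{ab}$ when the second inequality holds. Pairs containing the blank are covered by the first inequality. So the blocks are atypical with probability $O(\delta)$.

Suppose that they are typical. Whenever $a$ replaces $b$ in step 1, we have $v_a>v_b+w_{ab}$ and $\hat v^2_a>\hat v^2_b$. Thus every incumbent $b$ satisfies $\hat v^2_b\le\hat v^2_\star$, and

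$$\star\ne\infty\ \Longrightarrow\ v_\star>2K\lambda.\tag{4}$$

If $a$ fails to replace $b$, then $\hat v^2_a-\hat v^2_b\le4w_{ab}$. Either this difference is nonpositive, or $\mathrm{pen}_a(\hat v^2,9)\ge5w_{ab}$. In both cases $\hat v^2_a-\mathrm{pen}_a(\hat v^2,9)\le\hat v^2_b$. Hence $0\le\Phi\le\hat v^2_\star$ and $\zeta=\hat v^2_\star-\Phi$.

When $\star\ne\infty$, (4) gives $\Gamma=1$. We claim that $G_n=\zeta$. A correct prediction at less than the full stake $1/(\kappa n)$ brings $G_i$ to $\zeta$, where it stays. So if $G_n<\zeta$, every correct prediction had the full stake, while every mistake had at most that stake. Together with (4), this gives the contradiction

$$G_n\ge\hat v^3_\star/\kappa\ge(v_\star-\lambda)/\kappa\ge v_\star+\lambda\ge\hat v^2_\star\ge\zeta.$$

We now take expectations over all blocks, setting $\Gamma=1$ and $W=G_n=0$ when $\star=\infty$. Each stake is fixed before its example is seen. Conditional on $V_1,V_2,V_4$, we therefore have $EG_n=v_\star EW$. It follows that

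$$r\,g(H,r)=E[\Gamma(1-W)v_\star]=E[\Gamma(v_\star-G_n)]=E[\Phi-\xi^2_\star]+O(\delta).$$

Since $\star$ depends only on $V_1$, we have $E\xi^2_\star=0$. This proves the first claim.

For the second, typical blocks satisfy $\mathrm{pen}_a(v,8)\le\mathrm{pen}_a(\hat v^2,9)\le\mathrm{pen}_a(v,10)$. Let $c'$ attain $\Psi(v,10)$, and take $c$ from Lemma 1(c). Using $\xi^2_a\le\xi^2_c+w_{ac}$, we obtain

$$\Psi(v,10)+\xi^2_{c'}\le\Phi\le\Psi(v,2)+\xi^2_c.$$

Both $c$ and $c'$ depend only on $V_1$, so both deviations have mean zero. $\square$

An error of $O(\delta)$ is too large when all advantages are tiny. The next lemma replaces it with an error that shrinks with them. Put $U=\max_a|u_a|$ and $\mathcal E(H)=n\delta U^2$. For $J\ge1$, let $H^-=(h_1,\ldots,h_J)$.

**Lemma 3.** *For every list $H$ and every $r\in(0,1]$:*

*(a) $g(H,r)\ge-O(r\mathcal E(H))$;*

*(b) $g(H,r)\ge g(H^-,r)-O(r\mathcal E(H))$ if $J\ge1$;*

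*(c) $g(H,r)\ge6^{\lambda^2}g(H,r/6)-O(r\mathcal E(H))$.*

*Proof.* First suppose that $rU>\lambda$. Then $\delta/r\le\delta rU^2/\lambda^2\le r\mathcal E(H)$, so the errors in Lemma 2 are small enough. Part (a) holds because $\Phi\ge0$. Part (b) holds because deleting candidate $0$ cannot increase $\Phi$. For (c), Lemmas 1(a) and 2 give

$$g(H,r)\ge E\Psi(u,10/r)-O(\delta/r),\qquad g(H,r/6)\le E\Psi(u,12/r)+O(\delta/r).$$

These expectations are over the widths, whose distribution does not depend on the retention. Apply Lemma 1(b) and $6^{\lambda^2}\le1+4\lambda^2$.

Now suppose that $rU\le\lambda$. By (4), $P(\star\ne\infty)=O(\delta)$. Condition on $V_1,V_2,V_3$ with $\star\ne\infty$. The number of correct predictions on $V_4$ has distribution $\mathrm{Bin}(n,1/K+v_\star)$, which is within total variation distance $n|v_\star|$ of $\mathrm{Bin}(n,1/K)$. Under the latter distribution, $\Gamma$ has mean zero. Its conditional mean is therefore at most $2nrU$ in absolute value. Hence

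$$|g(H,r)|\le 2nrU^2\,P(\star\ne\infty)=O(r\mathcal E(H)).$$

The same bound holds for $g(H^-,r)$ and $g(H,r/6)$, which proves all three parts. $\square$

*Proof of Theorem 1.* The bound on the number of calls follows from $EJ=O(n^2)$.

*Monotonicity.* Let $F(\rho)$ and $Q(\rho)$ be the expected advantages of the main and probe branches. Both are polynomials, so it suffices to show that $(1-1/n)F'+Q'/n\ge0$ on $(0,1)$.

For a fixed list, averaging over $t$ gives the advantage

$$\bar g(H,\rho)=\frac{\rho^{\lambda^2}}{Z}\int_{\rho/6}^{\rho}g(H,r)\,r^{-1-\lambda^2}\,dr,\qquad Z=\int_{1/6}^1t^{-1-\lambda^2}dt>1.$$

By Lemma 3(c),

$$\rho\,\partial_\rho\bar g=\lambda^2\bar g+\frac{g(H,\rho)-6^{\lambda^2}g(H,\rho/6)}{Z}\ge\lambda^2\bar g-O(\rho\,\mathcal E(H)).\tag{5}$$

Now let $H$ be the random list of the main branch. Put $R=\rho\,E\mathcal E(H)$ and $F^+=E\bar g((h_1,\ldots,h_{J+1}),\rho)$. Thus $F^+$ is the advantage obtained by starting from $S^1$ instead of $S^0$. We differentiate in the blocks using (5) and in the training set using (1):

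$$\rho F'\ge\lambda^2F+m(F-F^+)-O(R).$$

Conditional on $J\ge1$, the variable $J-1$ has the same distribution as $J$. Applying Lemma 3(a) when $J=0$ and Lemma 3(b) otherwise gives $F\ge(1-q)F^+-O(R)$. Lemma 3(a) also gives $F\ge-O(R)$. Since $mq=O(1/n)=o(\lambda^2)$,

$$\rho F'\ge\Big(\lambda^2-\frac{mq}{1-q}\Big)F-O(nR)\ge-O(nR).\tag{6}$$

For the probe branch, let $\mu_j=E[u(h_j)^2]$. Then

$$Q=\rho\sum_{j\ge0}\frac q2\Big(1-\frac q2\Big)^j\mu_j.$$

Let $Q^+$ be the same expression with $\mu_{j+1}$ in place of $\mu_j$. Then $Q^+\le Q/(1-q/2)\le(1+q)Q$, so (1) yields

$$\rho Q'=Q+m(Q-Q^+)\ge Q/2.\tag{7}$$

It remains to compare $R$ with $Q$. In the main branch, the Cauchy–Schwarz inequality gives

$$E\big[(J+2)^2\mathbf 1[J\ge j]\big]\le\sqrt{E(J+2)^4}\,(1-q)^{j/2}\le O(n^4)(1-q/2)^j.$$

Since $U^2\le\sum_{j\le J}u(h_j)^2$ and $J$ is independent of the models,

$$R\le O(n^{-7})\,\rho\sum_{j\ge0}(1-q/2)^j\mu_j=O(n^{-5})\,Q.$$

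Combining this with (6) and (7) gives

$$\rho\big((1-1/n)F'+Q'/n\big)\ge\Big(\frac1{2n}-O(n^{-4})\Big)Q\ge0.$$

*Accuracy.* Fix a list $H$. Since $t\ge1/6$, Lemmas 1(a) and 2 give

$$\bar g(H,\rho)\ge E\Psi(u,60/\rho)-O(\delta/\rho).$$

Put $z_b=\kappa-u_b-\epsilon^*+\beta$. Definition 2 gives $d_{ab}\le(z_a+z_b)/\theta$ for finite $a,b$. Averaging the definition over the constant models gives $z_\infty\ge\theta\kappa$. On typical blocks, therefore, every pair satisfies

$$w_{ab}=O\big(\lambda\sqrt{(z_a+z_b)/\theta}+\lambda^2\big).$$

Let $a$ maximize $u_a$. Then $z_b=z_a+|u_a-u_b|$ for every $b$, and so

$$\mathrm{pen}_a(u,60/\rho)\le\sup_{s\ge0}\Big[O\big(\sqrt{(2z_a+s)\Lambda}+\Lambda\big)-s\Big]=O\big(\sqrt{z_a\Lambda}+\Lambda\big).$$

Define $\varphi(e)=e+C_1\big(\sqrt{(e-\epsilon^*+\beta)\Lambda}+\Lambda\big)$ for a sufficiently large constant $C_1$. This function is increasing and concave. We have shown that, given $H$, the main branch has error at most $\min_{j\le J}\varphi(\mathrm{err}(h_j))+O(\delta/\rho)$.

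Take $\rho'\in[\rho/n^2,\rho]$, and let $j$ be an independent Poisson variable with mean $m\ln(\rho/\rho')$. Each label escapes the first $j$ redraws independently with probability $\rho'/\rho$, so $S^j\sim D_{\rho'}^m$. Moreover, $P(J<j)\le qEj=O(\ln n/n)$ and $E\delta=O(n^{-8})$. The probe branch adds at most $1/n$ to the error. Jensen's inequality now gives

$$\mathrm{Err}_M(N,\rho)\le\varphi\big(\mathrm{Err}_A(m,\rho')\big)+O(\Lambda).$$

Finally, by (1) or a direct coupling, replacing any $\rho'<\rho/n^2$ by $\rho/n^2$ changes $\mathrm{Err}_A$ by at most $m/n^2=O(\Lambda)$. This changes $\varphi$ by $O(\Lambda)$, which completes the proof. $\square$

## 5 Lower Bounds

The results of this section hold for all algorithms $M$, including those that know $A$ completely and have unlimited computation. Labels are $\pm1$. In each construction the input space is a disjoint union over the dimension parameters, so a single algorithm $A$ can read those parameters from its sample.

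We first show that (2) is optimal.

**Theorem 2.** *There are an algorithm $A$ and a constant $c>0$ with the following property. Let $N$ be sufficiently large, $\rho_1\in[N^{-1/4},1]$, and $\epsilon\in[\ln N/(\rho_1^2N),1/2]$. For every noise-monotone $M$, there are a distribution $D$ and a retention $\rho\in[\rho_1/2,\rho_1]$ such that, for all $m\ge N^{3/4}$,*
$$\mathrm{Err}_A(m,\rho)\le\epsilon\qquad\text{and}\qquad \mathrm{Err}_M(N,\rho)\ge\mathrm{Err}_A(m,\rho)+c\sqrt{\frac{\epsilon\ln N}{\rho^2N}}.$$

This matches the first added term in (2). At the smallest allowed $\epsilon$, it matches the second.

*Proof.* Let $k=\lfloor N^{1/3}\rfloor$, and let $I$ be the set of integers in $[\rho_1k/2,\rho_1k]$. Then $|I|\ge N^{1/13}$. Put $\tau=\sqrt{\ln|I|/(4\epsilon\rho_1^2N)}\le1$.

For $i\in I$, define $D^i$ as follows. With probability $1-\epsilon$, the input is a special *anchor* point with label $+1$. Otherwise $x$ is uniform on $\{\pm1\}^k$ and $E[y\mid x]=\tau x_i$. The Bayes model predicts $+1$ at the anchor and $x_i$ on the cube. Its error is at most $\epsilon/2$.

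The algorithm $A$ multiplies the mean anchor label by $k$, rounds to the nearest $i\in\{1,\ldots,k\}$, and returns the corresponding model. On $D^i$ with retention $i/k$, it succeeds whenever the mean anchor label is within $1/(2k)$ of its expectation. By Hoeffding's inequality, it fails with probability $\exp(-\Omega(N^{1/12}))$.

Now train $M$ at retention $\rho_1$. An example from $D^i_{\rho_1}$ has KL divergence at most $\epsilon\rho_1^2\tau^2$ from the corresponding distribution with $\tau=0$. For uniform $i\in I$, the sample therefore has mutual information at most $\frac14\ln|I|$ with $i$.

A model can agree with $x_i$ on more than three quarters of the cube for at most one $i$. By Fano's inequality, there is an $i$ for which the output of $M$ on $D^i_{\rho_1}$ fails to do so with probability at least $1/2$. Its expected error then exceeds the Bayes error by at least $\epsilon\tau/8$. By noise-monotonicity, the same holds at $\rho=i/k\le\rho_1$. Substituting $\tau$ proves the theorem. $\square$

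Our last theorem shows that Theorem 1 cannot be strengthened to include the sample-monotonicity of [2].

**Theorem 3.** *There are an algorithm $A$ and a constant $c>0$ with the following property. Let $M$ be both noise-monotone and sample-monotone, and let $N$ be sufficiently large. Then there are $N'\in\{N,10N\}$, a retention $\rho\ge1/400$, and a distribution with $\epsilon^*=0$ such that*
$$\mathrm{Err}_A(m,\rho)\le e^{-cN}\ \text{ for all } m\in[N'/2,N'],\qquad\text{but}\qquad \mathrm{Err}_M(N',\rho)\ge c/\sqrt N.$$

On these same problems, MonoLearn with $\alpha=1/4$ has error $O(\ln N/N)$. Intuitively, the proof uses one model that is visible only with clean labels and another that is visible only with many examples. Given many clean examples, $M$ would have to match both, although it cannot tell which is better.

*Proof.* We write $\nu$ for nonnegative quantities of size $e^{-\Omega(N)}$. Let $k=\lfloor N/1000\rfloor$, and fix secrets $s\in\mathbb F_2^k$ and $s'\in\mathbb F_2^{3N}$. An input is $x=(z,z',p,\langle p,s'\rangle)$, where $z\in\mathbb F_2^k$ and $z',p\in\mathbb F_2^{3N}$ are independent and uniform. Put

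$$h(x)=(-1)^{\langle z,s\rangle},\qquad h'(x)=(-1)^{\langle z',s'\rangle}.$$

Define $D^{a,b}$ by $E[y\mid x]=ah(x)+bh'(x)$. Retention $\rho$ turns it into $D^{\rho a,\rho b}$.

If the vectors $p$ in its sample span $\mathbb F_2^{3N}$, the algorithm $A$ solves for $s'$ and returns $h'$. Otherwise it returns the parity of $z$ with the fewest training errors. For $a,b\in[1/4,1/3]$, consider two families of problems, both with $\epsilon^*=0$.

- The first has distribution $D^{1,0}$, retention $a$, and $N'=N$. The vectors $p$ cannot span. By Hoeffding's inequality, $A$ fails with probability at most $2^ke^{-m/128}=\nu$.
- The second has distribution $D^{0,1}$, retention $b/100$, and $N'=10N$. Since $m\ge5N$, the vectors $p$ span except with probability $\nu$.

Let $\Delta$ be the largest error of $M$ on these problems, over all secrets and all such $a,b$. It suffices to show that $\Delta=\Omega(1/\sqrt N)$.

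Draw the secrets uniformly. Let $f$ be the output of $M$ on $\ell$ examples from $D^{a,b}$, and let $x$ be a fresh input. Define

$$T(\ell,a,b)=E[f(x)h(x)],\qquad T'(\ell,a,b)=E[f(x)h'(x)].$$

The product $hh'$ is a uniform sign unless both secrets are zero. Hence $E|h\pm h'|\le1+\nu$, and

$$|T|+|T'|\le1+\nu.\tag{8}$$

We measure performance by the correlation $1-2\,\mathrm{err}(f)$, averaged over the secrets.

*Few clean examples.* The first family gives $T(N,a,0)\ge1-2\Delta$. The $2N$ vectors $z',p$ in the sample and the vector $p$ in the test input are linearly independent except with probability $\nu$. When they are, their inner products with $s'$ are independent uniform bits. The term $bh'$ then averages out of every training label, so the joint distribution of $s$, the sample, and $x$ does not depend on $b$. Thus $T(N,a,b)\ge1-2\Delta-\nu$. By (8), with $N$ clean examples, $M$ has correlation at least $a-2\Delta-\nu$ on $D^{a,b}$.

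*Many noisy examples.* Put $r=1/100$. The second family gives $T'(10N,0,rb)\ge1-2\Delta$. Fix $s'$, and compare a sample of size $10N$ from $D^{ra,rb}$, mixed over $s$, with one from $D^{0,rb}$. Distinct parities are orthogonal, so the $\chi^2$ divergence is

$$2^{-k}\left[\Big(1+\frac{r^2a^2}{1-r^2b^2}\Big)^{10N}-1\right]\le2^{-k}e^{N/8000}=\nu.$$

Thus $T'(10N,ra,rb)\ge1-2\Delta-\nu$. By (8), with $10N$ examples at retention $r$, the algorithm $M$ has correlation at least $b-2\Delta-\nu$ on $D^{a,b}$.

*Many clean examples.* Apply the two kinds of monotonicity for each pair of secrets and average. This gives

$$a\,T(10N,a,b)+b\,T'(10N,a,b)\ge\max(a,b)-2\Delta-\nu.\tag{9}$$

Let $\tau=1/(26\sqrt N)$. Use subscript 1 for $(a,b)=(\frac14+\tau,\frac14)$ and subscript 2 for $(a,b)=(\frac14,\frac14+\tau)$. By (8) and (9), both $\tau T_1$ and $\tau T'_2$ are at least $\tau-2\Delta-\nu$.

For fixed secrets, the two distributions have KL divergence at most $8\tau^2$ per example. By Pinsker's inequality, the two samples are within total variation distance $1/4$. Therefore $T'_2\le T'_1+1/2$, and (8) gives $T_1+T'_2\le3/2+\nu$. It follows that $2\tau-4\Delta-\nu\le3\tau/2$, so $\Delta\ge\tau/8-\nu$. $\square$

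## 6 Conclusions

Every classifier learning algorithm can be converted into one whose expected error never increases as uniform label noise is reduced. The conversion needs no knowledge of the noise rate and preserves fast rates. Its cost is optimal up to constant factors over the range of Theorem 2. No conversion can keep these rates while also being monotone in the sample size.

Our results are theoretical. MonoLearn has large constants and trains $O(N^2)$ models, and we have not tested it experimentally. It removes the kind of anomaly seen on the Balance dataset but does not explain why AdaBoost exhibits it there. Two questions remain: how few calls to the given algorithm suffice, and what the exact cost is of requiring both kinds of monotonicity.
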